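\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\oT}{\overline{T}}
\newcommand{\oG}{\overline{\Gamma}}
\DeclareMathOperator{\Proj}{Proj}
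\DeclareMathOperator{\Prox}{Prox}

\title{Sparse SVM with Hard-Margin Loss: a Short Proof of Global and Linear Convergence of the Inexact Proximal Augmented Lagrangian Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Xiu and Qi proposed an inexact proximal augmented Lagrangian method (iPAL) for the sparse support vector machine with hard-margin loss. Their main result is that the whole sequence of iterates converges, at a linear rate, to a P-stationary pair whose primal part is a strict local minimizer. We give a short, self-contained proof. The stopping criteria say that every iterate almost solves one of finitely many nonsingular linear systems. This single observation produces both the limit and an error bound. One quadratic identity at the limit then gives both strict minimality and the rate. We need no separate boundedness proof, no second-order optimality theory, no analysis of accumulation points and no Kurdyka--{\L}ojasiewicz argument. The proof covers a larger range of penalty parameters, and it shows that one of the four stopping criteria can be dropped without losing convergence or its rate.
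\end{abstract}

\section{Introduction}

The subject of this paper is the sparse support vector machine (SVM) with hard-margin loss:
\begin{equation}\label{SVM}
 \min_{\bw\in\R^n}\ f(\bw):=\tfrac12\|\bw\|^2+\lambda J(A\bw+\one)
 \quad\mbox{s.t.}\quad \bw\in\bS:=\{\bw\in\R^n \mid \|\bw\|_0\le s\}.
\end{equation}
Here $\lambda>0$, $1\le s\le n$, $\|\cdot\|_0$ counts nonzero entries and $J(\cdot)$ counts positive entries. Each row of $A\in\R^{m\times n}$ is a sample, extended by an entry $1$ for the intercept and multiplied by minus its label. Thus $J(A\bw+\one)$ is the number of samples that violate the margin.

Zhang, Xiu and Qi \cite{ZXQ} solve \eqref{SVM} by an inexact proximal augmented Lagrangian method (iPAL). Their main result \cite[Theorems 6 and 7]{ZXQ} is that iPAL converges from any starting point at a linear rate, although the loss is discontinuous and the feasible set is nonconvex. Our purpose is to prove this result in full by elementary means. All numbering and comparisons refer to the arXiv text \cite{ZXQ}. A revised version appeared as \cite{ZXQ25}; we have not compared our proof with the one printed there.

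\subsection{Related work}

The relevant literature falls into three groups.

\medskip\noindent
{\bf (A) The existing analysis of iPAL.}
The proof in \cite{ZXQ} extends the one in \cite{iNALM}, which has no sparsity constraint. It first shows that a Lyapunov function decreases, that the iterates are bounded and that their accumulation points are P-stationary. A family of auxiliary smooth programs and their second-order sufficient conditions are used to isolate those points. A result of \cite{KQ} then gives convergence of the primal iterates, and the multipliers are treated separately. For the rate, the Lyapunov gap is estimated through index identification and gradient bounds, and a summation of step lengths transfers the rate to the iterates.

We keep from \cite{ZXQ} the form of the Lyapunov function, the counting argument behind \eqref{two-supports}, and the uses of the last two stopping criteria in Appendix~\ref{App-rate}.

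\medskip\noindent
{\bf (B) Lagrangian methods for nonconvex problems.}
Lyapunov functions that add a proximal term to the augmented Lagrangian appear in \cite{BST,BN}, where the whole sequence is shown to converge by the Kurdyka--{\L}ojasiewicz (KL) inequality. Linear rates follow when the KL exponent is $1/2$ \cite{LP}; see \cite{RX} for a recent application to an $\ell_0$ model. The fixed-penalty theory of \cite{LYCM} allows two nonsmooth terms, but it needs a Lipschitz loss and so excludes $J$. The recent method of \cite{PPSNA} for cardinality problems works on a dual problem with other stopping criteria.

\medskip\noindent
{\bf (C) Finiteness and error bounds.}
For sparse least squares, Beck and Eldar \cite{BE} derive convergence of iterative hard thresholding from the finiteness of the set of basic feasible vectors. The closest precedent for our argument is due to Cartis and Thompson \cite[Section~3.2]{CT}. They compare each hard-thresholding iterate with the least-squares solution on its support, and show that these solutions are eventually constant. We use a primal--dual form of this device and retain the quantitative estimate that comes with it. Deducing a linear rate from descent, an error bound and a gap estimate is the scheme of Luo and Tseng \cite{LT}. The telescoping lower bound for the Lyapunov function follows Hong \cite{Hong}.

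\subsection{Main contributions}

\noindent
{\bf (i) The limit and an error bound in one step.}
The two index sets chosen at an iteration define a nonsingular linear system. The distance from the iterate to its solution is at most a constant times the lengths of the last two steps. These solutions lie in a finite set and their successive differences vanish, so they are eventually constant (Proposition~\ref{Prop-error}). This replaces the boundedness proof, the isolation of accumulation points, the separate treatment of multipliers and the summation of step lengths.

\medskip\noindent
{\bf (ii) One identity for minimality and for the rate.}
Identity \eqref{identity} replaces the auxiliary programs and their second-order conditions. Evaluated at the iterates, it also replaces the gradient estimates for the Lyapunov gap.

\medskip\noindent
{\bf (iii) Weaker hypotheses.}
Our threshold for the penalty parameter is smaller than that of \cite{ZXQ}. The stopping criterion involving the Moreau envelope is used only to identify the limiting value of the Lyapunov function.

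\subsection{Organization}

Section~\ref{Sec-pre} fixes the notation. Section~\ref{Sec-stat} states the identity at a P-stationary pair. Section~\ref{Sec-iPAL} recalls iPAL and states the convergence results, and Section~\ref{Sec-con} concludes. The three appendices contain complete proofs, which invoke none of the results cited above.

\section{Preliminaries}\label{Sec-pre}

\subsection{Notation}

Vectors are boldfaced, $\|\cdot\|$ is the Euclidean norm, $[\bw;\bxi]$ denotes concatenation and $[n]:=\{1,\dots,n\}$. For an index set $T$, we write $\oT$ for its complement and $\bw_T$ for the corresponding subvector. The diagonal matrix $P_T$ keeps the entries indexed by $T$ and sets the others to zero. Constants in $O(\cdot)$ may depend on the sequence under study, but not on the index $k$.

\subsection{The two thresholding operators}

For $\by\in\R^n$, let $\cT_s(\by)$ consist of the sets $T\subseteq[n]$ with $|T|=s$ and $|y_i|\ge|y_j|$ for all $i\in T$, $j\notin T$. The point supported in $T$ that is nearest to $\by$ is $P_T\by$, at distance $\|\by_{\oT}\|$. Hence
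\begin{equation}\label{proj}
 \Proj_{\bS}(\by)=\{P_T\by\mid T\in\cT_s(\by)\}.
\end{equation}
For $\beta>0$ and $\by\in\R^m$, the Moreau envelope of $\lambda J$ is
\[
 \Phi(\by):=\min_{\bxi\in\R^m}\ \lambda J(\bxi)+\tfrac1{2\beta}\|\bxi-\by\|^2,
\]
and $\Prox_{\beta\lambda J}(\by)$ is the set of minimizers. An entry $y_i\le0$ is kept at no cost. A positive entry is either kept at cost $\lambda$ or set to zero at cost $y_i^2/(2\beta)$. Put $\nu:=\sqrt{2\beta\lambda}$, and let $\cG(\by)$ consist of the sets $\Gamma\subseteq[m]$ with $y_i\notin(0,\nu)$ for $i\in\Gamma$ and $y_i\in[0,\nu]$ for $i\notin\Gamma$. Then
\begin{equation}\label{prox}
 \Prox_{\beta\lambda J}(\by)=\{P_\Gamma\by\mid\Gamma\in\cG(\by)\}.
\end{equation}
For fixed $T$ and $\Gamma$, both $T\in\cT_s(\by)$ and $\Gamma\in\cG(\by)$ are closed conditions on $\by$.

\section{Stationarity and a Quadratic Identity}\label{Sec-stat}

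With $\bu:=[\bw;\bxi]$, Problem \eqref{SVM} reads
\begin{equation}\label{split}
 \min_{\bu}\ \tfrac12\|\bw\|^2+\lambda J(\bxi)+\delta_{\bS}(\bw)
 \quad\mbox{s.t.}\quad A\bw+\one=\bxi,
\end{equation}
where $\delta_{\bS}$ is $0$ on $\bS$ and $+\infty$ elsewhere. Its augmented Lagrangian is
\[
 \cL_\rho(\bu,\bz):=\tfrac12\|\bw\|^2+\lambda J(\bxi)+\delta_{\bS}(\bw)
 +\langle\bz,A\bw+\one-\bxi\rangle+\tfrac\rho2\|A\bw+\one-\bxi\|^2 .
\]

\begin{definition}[\cite{ZXQ}]
A pair $(\bu^*,\bz^*)$ is {\rm P}-stationary for \eqref{split} if, with $\bp^*:=\bw^*+A^\top\bz^*$ and some $\alpha,\beta>0$,
\begin{equation}\label{Pstat}
 \bw^*\in\Proj_{\bS}(\bw^*-\alpha\bp^*),\qquad
 \bxi^*\in\Prox_{\beta\lambda J}(\bxi^*+\beta\bz^*),\qquad
 A\bw^*+\one=\bxi^*.
\end{equation}
\end{definition}

\begin{lemma}[Quadratic identity]\label{Lem-identity}
Let $(\bu^*,\bz^*)$ be {\rm P}-stationary. For all $\bw\in\bS$ sufficiently close to $\bw^*$,
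\begin{equation}\label{identity}
 \tfrac12\|\bw\|^2=\tfrac12\|\bw^*\|^2+\tfrac12\|\bw-\bw^*\|^2-\langle\bz^*,A\bw+\one\rangle
\end{equation}
and $f(\bw)\ge f(\bw^*)+\frac12\|\bw-\bw^*\|^2$. In particular, $\bu^*$ is a strict local minimizer of \eqref{split}.
\end{lemma}

\section{The Inexact Proximal Augmented Lagrangian Method}\label{Sec-iPAL}

\subsection{Framework of iPAL}

At iteration $k\ge1$, iPAL computes an approximate minimizer $\bu^k$ of
\begin{equation}\label{sub}
 \cL_\rho(\bu,\bz^{k-1})+\tfrac\mu2\|\bw-\bw^{k-1}\|^2 .
\end{equation}
A candidate $\bu^k$ determines
\begin{equation}\label{quantities}
\begin{aligned}
 d_k&:=\|\bw^k-\bw^{k-1}\|, &\qquad \br^k&:=A\bw^k+\one-\bxi^k,\\
 \bz^k&:=\bz^{k-1}+\rho\,\br^k, & \bp^k&:=\bw^k+A^\top\bz^k+\mu(\bw^k-\bw^{k-1}).
\end{aligned}
\end{equation}
The gradient of the smooth part of \eqref{sub} at $\bu^k$ is $[\bp^k;-\bz^k]$. Substituting it into \cite[Algorithm~1]{ZXQ} gives Algorithm~\ref{Alg}. The left-hand sides of (C1)--(C3) are the residuals $\mathcal R_1,\mathcal R_2,\mathcal R_3$ of \cite{ZXQ}. That paper takes the largest admissible $\Gamma_k$; we allow any choice.

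\begin{algorithm}[ht]
\caption{(iPAL \cite{ZXQ})}\label{Alg}
{\bf Initialization:} Fix $\alpha,\beta,\mu,\rho,c_1,c_2>0$, a positive sequence $\vartheta_k\to0$ and any $(\bu^0,\bz^0)$.

For $k=1,2,\dots$ perform the following two steps.

{\bf 1. Primal step:} Find $\bu^k$ with $\bw^k\in\bS$, together with sets $T_k\in\cT_s(\bw^k-\alpha\bp^k)$ and $\Gamma_k\in\cG(\bxi^k+\beta\bz^k)$, such that
\begin{align}
 \cL_\rho(\bu^k,\bz^{k-1})+\tfrac\mu2d_k^2&\le\cL_\rho(\bu^{k-1},\bz^{k-1}),\tag{C0}\\
 \big\|[\bp^k_{T_k};\bw^k_{\oT_k}]\big\|&\le c_1d_k,\tag{C1}\\
 \big\|[\bz^k_{\Gamma_k};\bxi^k_{\oG_k}]\big\|&\le c_2d_k^2,\tag{C2}\\
 \tfrac\beta2\|\bz^k\|^2+\lambda J(\bxi^k)-\Phi(\bxi^k+\beta\bz^k)&\le\vartheta_{k-1}.\tag{C3}
\end{align}
{\bf 2. Multiplier step:} Accept $\bz^k$ from \eqref{quantities}.
\end{algorithm}

\subsection{Convergence of iPAL}

As in \cite{ZXQ}, the results concern any infinite sequence generated by the algorithm, whichever solver is used for \eqref{sub}. The regularity assumption is also the same.

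\begin{assumption}\label{Ass}
Any $\lfloor s/2\rfloor$ columns of $A$ form a matrix of full row rank.
\end{assumption}

Let $\gamma>0$ be the least singular value among these submatrices. Then
\begin{equation}\label{gamma}
 \|P_TA^\top\bz\|\ge\gamma\|\bz\|\qquad\mbox{for all }\bz\in\R^m\mbox{ and }|T|\ge\lfloor s/2\rfloor .
\end{equation}

\noindent{\bf Parameter setup.} We require
\begin{equation}\label{param}
 \rho>\frac{4\kappa}{\mu},\qquad\mbox{where}\quad a:=c_1+\mu,\quad \kappa:=\frac{2\,(a^2+(a+1)^2)}{\gamma^2}.
\end{equation}
The setup in \cite[(17)]{ZXQ} includes the condition $\rho\ge 8\big((a+c_1)^2+(a+c_1+2)^2\big)/(\mu\gamma^2)$, so it implies \eqref{param}. Define
\[
 \bx^k:=[\bw^k;\bxi^k;\bz^k],\qquad V_k:=\cL_\rho(\bu^k,\bz^k)+\tfrac\mu4d_k^2,\qquad
 \Delta_k:=(d_k^2+d_{k-1}^2)^{1/2},
\]
and put $\sigma:=\mu/4-\kappa/\rho>0$. All four results below have the same premise:
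\begin{quote}
(H) Assumption~\ref{Ass} and \eqref{param} hold, and $\{(\bu^k,\bz^k)\}$ is generated by Algorithm~\ref{Alg}, with or without criterion (C3).
\end{quote}

\begin{proposition}[Sufficient decrease]\label{Prop-decrease}
Under {\rm(H)}, for all $k\ge2$,
\begin{equation}\label{decrease}
 \rho\|\br^k\|=\|\bz^k-\bz^{k-1}\|\le\sqrt\kappa\,\Delta_k
 \qquad\mbox{and}\qquad V_{k-1}-V_k\ge\sigma\Delta_k^2 .
\end{equation}
Moreover, $V_k$ has a finite limit $V_*$, and $\Delta_k\to0$.
\end{proposition}

For $T\subseteq[n]$ with $|T|=s$ and $\Gamma\subseteq[m]$, consider the affine map of $\R^{n+2m}$ into itself given by
\begin{equation}\label{F}
 F_{T,\Gamma}(\bx):=\big[\,\bw+P_TA^\top\bz;\ \ P_\Gamma\bz+P_{\oG}\,\bxi;\ \ A\bw+\one-\bxi\,\big],
 \qquad \bx=[\bw;\bxi;\bz].
\end{equation}
Its three blocks are controlled by (C1), (C2) and \eqref{decrease}, respectively. This leads to the central step of the proof.

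\begin{proposition}[Error bound]\label{Prop-error}
Under {\rm(H)}, there is a point $\bx^*=[\bw^*;\bxi^*;\bz^*]$ such that, for all large $k$,
\begin{equation}\label{error}
 F_{T_k,\Gamma_k}(\bx^*)=0\qquad\mbox{and}\qquad\|\bx^k-\bx^*\|=O(\Delta_k).
\end{equation}
\end{proposition}

The next two theorems contain Theorems 6 and 7 of \cite{ZXQ}.

\begin{theorem}[Global convergence]\label{Thm-global}
Under {\rm(H)}, the whole sequence $\{(\bu^k,\bz^k)\}$ converges to a {\rm P}-stationary pair $(\bu^*,\bz^*)$, which satisfies \eqref{Pstat} with the $\alpha$ and $\beta$ of the algorithm. The point $\bu^*$ is a strict local minimizer of \eqref{split}.
\end{theorem}

The Lyapunov sequence of \cite{ZXQ} is $\cM_k:=\cL_\rho(\bu^k,\bz^k)+\frac\eta2d_k^2$ for one particular $\eta>0$. Here $\eta$ may be any fixed real number.

\begin{theorem}[Linear rate]\label{Thm-rate}
Under {\rm(H)}, the sequence $\cM_k$ converges to $\cM_*:=V_*$. There exist $q\in(0,1)$, $c>0$ and $k^*$ such that the following hold for all $k\ge k^*$.
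\begin{itemize}
\item[(i)] (Lyapunov values) $V_k-V_*\le q\,(V_{k-1}-V_*)$ and $|\cM_k-\cM_*|\le c\,q^k$.
\item[(ii)] (Iterates) Each of $\|\bw^k-\bw^*\|$, $\|\bxi^k-\bxi^*\|$ and $\|\bz^k-\bz^*\|$ is at most $c\,q^{k/2}$.
\end{itemize}
If {\rm(C3)} is imposed, then in addition $\cM_*=\frac12\|\bw^*\|^2+\lambda J(\bxi^*)$.
\end{theorem}

\begin{remark}
Proposition~\ref{Prop-error} does not claim that $T_k$ and $\Gamma_k$ stop changing. It says that all the pairs chosen late in the run define systems with the same solution. This is why degenerate limits, where $\|\bw^*\|_0<s$ or $\xi_i^*=z_i^*=0$ for some $i$, need no additional estimates.
\end{remark}

\section{Conclusion}\label{Sec-con}

Once the Lyapunov function is known to decrease, the global and linear convergence of iPAL follow from the invertibility of finitely many affine maps and from one quadratic identity. The argument relies on the regularizer being quadratic. Like the original proof, it gives no a priori bound on the index $k^*$ at which the linear rate begins.

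\appendix

\section{Proof of Lemma \ref{Lem-identity}}

By \eqref{prox} and \eqref{Pstat}, $\bxi^*=P_\Gamma(\bxi^*+\beta\bz^*)$ for some $\Gamma\in\cG(\bxi^*+\beta\bz^*)$. So $z_i^*=0$ for $i\in\Gamma$, while $\xi_i^*=0$ and $\beta z_i^*\in[0,\nu]$ for $i\notin\Gamma$. Hence
\begin{equation}\label{compl}
 z_i^*\ge0\quad\mbox{and}\quad z_i^*\xi_i^*=0\qquad\mbox{for all }i\in[m].
\end{equation}
Similarly, \eqref{proj} gives $T\in\cT_s(\bw^*-\alpha\bp^*)$ with $\bp^*_T=0$ and $\bw^*_{\oT}=0$. If $w_i^*=0$ for some $i\in T$, then $\alpha|p_j^*|\le|w_i^*-\alpha p_i^*|=0$ for every $j\notin T$, so $\bp^*=0$. Otherwise, every $\bw\in\bS$ near $\bw^*$ has support exactly $T$. In both cases $\langle\bp^*,\bw-\bw^*\rangle=0$ for $\bw\in\bS$ near $\bw^*$. Writing $\bxi:=A\bw+\one$ and using \eqref{compl}, we obtain
\[
 \langle\bw^*,\bw-\bw^*\rangle=-\langle\bz^*,\bxi-\bxi^*\rangle=-\langle\bz^*,\bxi\rangle ,
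\]
which is \eqref{identity}.

In view of \eqref{identity}, the growth inequality amounts to $\langle\bz^*,\bxi\rangle\le\lambda(J(\bxi)-J(\bxi^*))$. For $\bw$ near $\bw^*$, we have $\langle\bz^*,\bxi\rangle\le\lambda$, and $\xi_i>0$ wherever $\xi_i^*>0$. If $\bxi$ has a further positive entry, then $J(\bxi)-J(\bxi^*)\ge1$ and we are done. If it has none, then $J(\bxi)=J(\bxi^*)$, and $\langle\bz^*,\bxi\rangle\le0$ by \eqref{compl}. \hfill$\blacksquare$

\section{Proofs on Global Convergence}

We first show that the steps tend to zero. We then compare $\bx^k$ with the zero of $F_{T_k,\Gamma_k}$, and finally read P-stationarity off that linear system.

\medskip\noindent{\bf Proof of Proposition \ref{Prop-decrease}.}
For $|T|=|T'|=s$ and $\bz,\bz'\in\R^m$, we claim that
\begin{equation}\label{two-supports}
 \|P_TA^\top\bz-P_{T'}A^\top\bz'\|^2\ge\tfrac{\gamma^2}2\|\bz-\bz'\|^2 .
\end{equation}
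The left-hand side equals
\[
 \|P_{T\cap T'}A^\top(\bz-\bz')\|^2+\|P_{T\setminus T'}A^\top\bz\|^2+\|P_{T'\setminus T}A^\top\bz'\|^2 .
\]
Either $|T\cap T'|\ge s/2$ or $|T\setminus T'|=|T'\setminus T|\ge s/2$. By \eqref{gamma}, the sum is accordingly at least $\gamma^2\|\bz-\bz'\|^2$ or at least $\gamma^2(\|\bz\|^2+\|\bz'\|^2)$. Each bound implies \eqref{two-supports}.

By the definition of $\bp^k$ and (C1),
\begin{equation}\label{block1}
 \|\bw^k+P_{T_k}A^\top\bz^k\|
 =\|P_{T_k}\bp^k+P_{\oT_k}\bw^k-\mu P_{T_k}(\bw^k-\bw^{k-1})\|\le a\,d_k .
\end{equation}
Using this at $k$ and $k-1$, together with \eqref{two-supports}, gives
\[
 \tfrac{\gamma}{\sqrt2}\|\bz^k-\bz^{k-1}\|
 \le\|P_{T_k}A^\top\bz^k-P_{T_{k-1}}A^\top\bz^{k-1}\|\le(a+1)d_k+a\,d_{k-1}.
\]
The Cauchy--Schwarz inequality yields the first part of \eqref{decrease}. The multiplier step raises $\cL_\rho$ by $\|\bz^k-\bz^{k-1}\|^2/\rho$, so (C0) yields the second part:
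\[
 V_{k-1}-V_k\ge\tfrac\mu2d_k^2-\tfrac\kappa\rho\Delta_k^2+\tfrac\mu4(d_{k-1}^2-d_k^2)=\sigma\Delta_k^2 .
\]
Finally, dropping nonnegative terms from $V_k$, we have
\[
 V_k\ge\langle\bz^k,\br^k\rangle=\tfrac1\rho\langle\bz^k,\bz^k-\bz^{k-1}\rangle
 \ge\tfrac1{2\rho}\big(\|\bz^k\|^2-\|\bz^{k-1}\|^2\big).
\]
Thus $\sum_{k=1}^NV_k\ge-\|\bz^0\|^2/(2\rho)$ for every $N$. A nonincreasing sequence whose partial sums are bounded below has no negative term. Hence $V_k$ converges, and $\Delta_k\to0$ by \eqref{decrease}. \hfill$\blacksquare$

\medskip\noindent{\bf Proof of Proposition \ref{Prop-error}.}
Each $F_{T,\Gamma}$ is invertible. Indeed, a vector in the kernel of its linear part satisfies $\bw=-P_TA^\top\bz$, $\langle\bz,\bxi\rangle=0$ and $\bxi=A\bw$. Therefore
\[
 0=\langle\bz,A\bw\rangle=-\|P_TA^\top\bz\|^2 .
\]
So $\bz=0$ by \eqref{gamma}, and then $\bw=0$ and $\bxi=0$.

There are finitely many pairs $(T,\Gamma)$, so the inverse maps have a common Lipschitz constant $K$. Put $\widehat\bx^k:=F_{T_k,\Gamma_k}^{-1}(0)$. By \eqref{block1}, (C2) and Proposition~\ref{Prop-decrease},
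\[
 \|\bx^k-\widehat\bx^k\|\le K\|F_{T_k,\Gamma_k}(\bx^k)\|
 \le K\big(a\,d_k+c_2d_k^2+\|\br^k\|\big)=O(\Delta_k).
\]
Proposition~\ref{Prop-decrease} and the relation $\bxi^k=A\bw^k+\one-\br^k$ also give $\bx^k-\bx^{k-1}\to0$. Hence $\widehat\bx^k-\widehat\bx^{k-1}\to0$. The points $\widehat\bx^k$ lie in a finite set, so from some index on they all equal one point $\bx^*$. This proves \eqref{error}. \hfill$\blacksquare$

\medskip\noindent{\bf Proof of Theorem \ref{Thm-global}.}
By \eqref{error} and $\Delta_k\to0$, we have $\bx^k\to\bx^*$, and so $\bp^k\to\bp^*$. Choose a pair $(T,\Gamma)$ that equals $(T_k,\Gamma_k)$ for infinitely many $k$. Passing to the limit in the closed conditions on $T_k$ and $\Gamma_k$ gives $T\in\cT_s(\bw^*-\alpha\bp^*)$ and $\Gamma\in\cG(\bxi^*+\beta\bz^*)$. The equation $F_{T,\Gamma}(\bx^*)=0$ is equivalent to
\[
 \bw^*=P_T(\bw^*-\alpha\bp^*),\qquad\bxi^*=P_\Gamma(\bxi^*+\beta\bz^*),\qquad A\bw^*+\one=\bxi^* .
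\]
Now \eqref{proj} and \eqref{prox} give \eqref{Pstat}, and Lemma~\ref{Lem-identity} gives strict local minimality. \hfill$\blacksquare$

\section{Proof of Theorem \ref{Thm-rate} on the Convergence Rate}\label{App-rate}

Since $\bw^k\in\bS$ and $\bw^k\to\bw^*$, identity \eqref{identity} applies to $\bw^k$ for large $k$. Substituting it into $V_k$ and using $A\bw^k+\one=\br^k+\bxi^k$, we get
\begin{equation}\label{expansion}
 V_k=\tfrac12\|\bw^*\|^2+\lambda J(\bxi^k)+E_k,
\end{equation}
where
\[
 E_k:=\tfrac12\|\bw^k-\bw^*\|^2+\langle\bz^k-\bz^*,\br^k\rangle+\tfrac\rho2\|\br^k\|^2+\tfrac\mu4d_k^2-\langle\bz^*,\bxi^k\rangle .
\]
The first four terms are $O(\Delta_k^2)$ by \eqref{decrease} and \eqref{error}. For the last term, $F_{T_k,\Gamma_k}(\bx^*)=0$ gives $\bz^*_{\Gamma_k}=0$, so $|\langle\bz^*,\bxi^k\rangle|\le c_2\|\bz^*\|d_k^2$ by (C2). Thus $|E_k|\le C\Delta_k^2$ for some $C>0$ and all large $k$.

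As $V_k$ converges and $E_k\to0$, \eqref{expansion} shows that the integers $J(\bxi^k)$ converge. They are therefore eventually constant, and $V_k-V_*=E_k$ for large $k$. Together with \eqref{decrease}, this gives
\[
 0\le V_k-V_*\le C\Delta_k^2\le\tfrac C\sigma\,(V_{k-1}-V_k).
\]
Rearranging, $V_k-V_*\le q\,(V_{k-1}-V_*)$ with $q:=C/(C+\sigma)\in(0,1)$. Consequently,
\[
 \sigma\Delta_k^2\le V_{k-1}-V_*=O(q^k).
\]
Part (i) and the convergence of $\cM_k$ now follow from $\cM_k=V_k+(\frac\eta2-\frac\mu4)d_k^2$. Part (ii) follows from \eqref{error}.

Finally, suppose that (C3) is imposed. Taking $\bxi^*$ as a trial point in the definition of $\Phi$ gives
\[
 \lambda J(\bxi^k)\le\lambda J(\bxi^*)+\tfrac1{2\beta}\|\bxi^k-\bxi^*+\beta\bz^k\|^2-\tfrac\beta2\|\bz^k\|^2+\vartheta_{k-1}
 =\lambda J(\bxi^*)+o(1).
\]
Also $J(\bxi^k)\ge J(\bxi^*)$ for large $k$, because $\bxi^k\to\bxi^*$. Hence $J(\bxi^k)\to J(\bxi^*)$, and \eqref{expansion} gives $\cM_*=\frac12\|\bw^*\|^2+\lambda J(\bxi^*)$. \hfill$\blacksquare$

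\end{document}
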